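# A SHORT PROOF FOR APPROXIMATING THE DENSE $k$ SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the Densest-$k$-Subgraph problem (D$k$S) one seeks $k$ vertices of an $n$-vertex graph that induce as many edges as possible. Goldstein and Langberg showed that D$k$S can be approximated within $n^{0.3159}$ in polynomial time. We give a short, self-contained proof of this theorem with a deterministic algorithm. The same proof gives the ratio $160\,n^{1/4+1/(4t)}$ in time $n^{O(t)}$ for every integer $t\ge1$, which recovers the $O(n^{1/4+\epsilon})$ ratio of Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan. We use their operations on vertex sets, and replace their induction along caterpillars by one inequality for a potential function.

## CONTENTS

1. Introduction
2. From small dense subgraphs to D$k$S
3. Approximating D$k$S
4. Computing the final ratio

## 1. Introduction

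This paper concerns the approximation ratio of the Densest-$k$-Subgraph problem. The ratios we obtain are known. Our contribution is a simpler proof, which uses only edge counting and the concavity of $x^\theta$ for $0<\theta<1$.

### 1.1. Definitions.

Throughout, $G=(V,E)$ is a simple undirected graph on $n$ vertices, and $2\le k\le n$ (the case $k=1$ is trivial). We write $N(v)$ for the set of neighbors of $v$, and $N(S)=\bigcup_{v\in S}N(v)$. For sets $S,T\subseteq V$, which may overlap, let
$$e(S,T)=\sum_{v\in T}|S\cap N(v)|$$
be the number of adjacent pairs in $S\times T$. Thus $e(S,T)=e(T,S)$, and the subgraph induced by a nonempty set $S$ has average degree $e(S,S)/|S|$.

**Definition 1.1** (Densest-$k$-Subgraph). The input to D$k$S is a pair $(G,k)$, and the goal is a set of exactly $k$ vertices with the largest induced average degree. This optimum is denoted $d^*=d^*(G,k)$. An algorithm has *ratio* $\gamma$ if it always returns $k$ vertices with induced average degree at least $d^*/\gamma$.

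### 1.2. Previous work.

Feige, Kortsarz and Peleg [2] obtained a ratio of $O(n^\delta)$ for some $\delta<1/3$ by combining five algorithms. Goldstein and Langberg [3, Theorem 6.1] reached $n^{0.3159}$. They replace one of the five algorithms by the randomized rounding of a linear program, and they bound the combined ratio by a computer search over three parameters.

Independently, Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [1] obtained the ratio $O(n^{1/4+\epsilon})$ in time $n^{O(1/\epsilon)}$. This implies the theorem of [3]. It is the simplest earlier proof known to us, and the closest to ours. Their algorithm maintains a set $S$ and searches greedily for a dense subgraph around it. It then replaces $S$ by $N(S)$ (a *backbone step*) or by some $S\cap N(v)$ (a *hair step*). They present the algorithm through a hierarchy of linear programs, and point out that exhaustive search can replace the hierarchy with essentially the same analysis.

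In either form, the analysis in [1] first preprocesses the graph so that its degree bound $D$ satisfies $kD=n$. It approximates $\log_n D$ by a fraction $r/s$, and builds from this fraction a caterpillar tree that prescribes the order of the steps. An induction along the caterpillar then tracks both the amount and the proportion of the optimal solution in $S$. The hair step needs an averaging lemma to control the two quantities at once, and the backbone step is analyzed under a lower bound on the proportion [1, Lemmas 4.2–4.4].

### 1.3. Our results.

We prove that D$k$S has a deterministic algorithm with ratio $160\,n^{1/4+1/(4t)}$ and running time $n^{O(t)}$, for every integer $t\geq1$ (Theorem 3.1). The theorem of [3] follows from the case $t=4$.

Let $H$ be a subset of an optimal solution with large minimum degree. We measure a set $S$ by the single number
$$|S\cap H|\,/\,|S|^\theta .$$
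If $S$ has at least $|S|$ neighbors in $H$, we consider the backbone step, and otherwise we consider the hair steps. For a suitable real number $\theta$, the two cases give the same inequality, with no further condition on $S$. This removes the normalization $kD=n$, the rational approximation, the caterpillars and the induction on two quantities. The exponent $\theta$ appears only in the analysis, so the algorithm need not know it.

This potential argument is the part we believe to be new. The two steps, the greedy search behind Lemma 3.3, and the plan of showing that $S$ concentrates on $H$ are from [1]. Setting aside the vertices of highest degree is from [2]. The reduction in Section 2 is a variant of [3, Theorem 4.2]; see also [1, 4]. All of these ingredients are proved here, and no outside result is used.

### 1.4. Paper structure.

Section 2 shows that it suffices to find a dense subgraph on at most $2k$ vertices. Section 3 states the main theorem and shows how to find such a subgraph. Section 4 combines the two.

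## 2. From small dense subgraphs to D$k$S

**Theorem 2.1.** *Let $\gamma=\gamma(n)\ge1$. Suppose that on every input $(G,k)$, an algorithm $A$ returns a nonempty set of at most $2k$ vertices with induced average degree at least $d^*(G,k)/\gamma$. Then DkS can be approximated within $20\gamma$, using at most $k$ calls to $A$ and polynomial additional time.*

*Proof.* We use the following algorithm.

**Algorithm 2.2.** [Collect and trim]

*a) Run $A$ on the current graph, and delete the edges induced by the set it returns. Repeat until the sizes of the returned sets sum to at least $k$.*

*b) Let $W$ be the union of the returned sets, and restore all edges.*

*c) If $|W|<k$, add arbitrary vertices until $|W|=k$. While $|W|>k$, remove a vertex of least induced degree. Return the resulting set.*

Let $U$ be an optimal solution, and let $m=kd^*/2$ be its number of edges. We claim that step (a) deletes at least $m/(2\gamma)$ edges. This is clear if it deletes at least half of the edges of $U$. Otherwise the current graph always has optimum at least $d^*/2$. A round that returns $X$ then deletes at least $|X|d^*/(4\gamma)$ edges, and summing over the rounds proves the claim.

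In step (b), the set $W$ induces all the deleted edges, and $|W|\le 3k-1$. Removing a vertex of least degree from a set of size $w$ keeps at least a fraction $(w-2)/w$ of its edges. The fraction kept by step (c) is therefore at least
$$\prod_{w=k+1}^{3k-1}\frac{w-2}{w}=\frac{k(k-1)}{9k(k-1)+2}\ge\frac1{10}.$$
So the output induces at least $m/(20\gamma)$ edges. $\square$

## 3. Approximating D$k$S

**Theorem 3.1.** *For every integer $t\ge1$, DkS has a deterministic algorithm with ratio $160\,n^{1/4+1/(4t)}$ and running time $n^{O(t)}$. Consequently, DkS can be approximated within $n^{0.3159}$ in deterministic polynomial time.*

We construct the algorithm $A$ required by Theorem 2.1 in Section 3.1, and analyze it in Section 3.2. The proof is completed in Section 4.

### 3.1. The algorithm.

For $S\subseteq V$, let $\mathrm{top}_j(S)$ consist of the $j$ vertices of $V$ with the most neighbors in $S$, with ties broken by a fixed order. This set maximizes $e(S,T)$ over all sets $T$ of size at most $j$.

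**Algorithm 3.2.** [Find a dense subgraph on at most $2k$ vertices]

*a) Let $B$ consist of $k$ vertices of highest degree, and let $L=V\setminus B$.*

*b) Let $\mathcal F_0=\{L\}$. For $0\le i<t$, let $\mathcal F_{i+1}$ consist of the sets*
$$N(S)\cap L\quad\text{and}\quad S\cap N(v),\qquad\text{for all } S\in\mathcal F_i \text{ and } v\in V.$$
*The **seeds** are $V$, $B$ and the members of $\mathcal F_0,\dots,\mathcal F_{t-1}$.*

*c) For every seed $S$ and every $1\le j\le k$, compute $Y=\mathrm{top}_j(S)$ and $Z=\mathrm{top}_j(Y)$. Let $\rho$ be the largest value of $e(Y,Z)/j$ found, and return $Y\cup Z$ for a pair that attains it.*

The output $X=Y\cup Z$ satisfies $1\le|X|\le2j\le 2k$ and $e(X,X)\ge e(Y,Z)=\rho j$. Its average degree is thus at least $\rho/2$.

### 3.2. The analysis.

We first show that $\rho$ bounds the number of edges between a seed and any small set.

**Lemma 3.3.** *If $S$ is a seed and $|T|\le k$, then $e(S,T)\le\rho\max(|S|,|T|)$.*

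*Proof.* We may assume that $j=|T|\ge1$. Let $Y=\mathrm{top}_j(S)$, so that $e(S,T)\le e(S,Y)$. Every set $S'$ of size at most $j$ satisfies
$$e(S',Y)\le e(\mathrm{top}_j(Y),Y)\le\rho j.$$
If $|S|\le j$, take $S'=S$. Otherwise let $S'$ consist of the $j$ vertices of $S$ with the most neighbors in $Y$. Then $e(S,Y)\le\frac{|S|}{j}\,e(S',Y)\le\rho|S|$. $\square$

**Lemma 3.4.** $d^*\le4\rho\,n^{1/4+1/(4t)}$.

*Proof.* We may assume that $G$ has an edge. The seed $V$ with $j=1$ then shows that $\rho\ge1$. Put $d=d^*/2-\rho$. We may also assume that $d>\rho$, since otherwise $d^*\le4\rho$.

*The set $H$.* Let $U$ be an optimal solution. By Lemma 3.3 for the seed $B$,
$$e(U\cap L,\,U\cap L)\ge e(U,U)-2e(B,U)\ge(d^*-2\rho)k=2dk.$$
So $U\cap L$ induces at least $dk$ edges. Repeatedly remove from it a vertex of induced degree less than $d$. This removes fewer than $dk$ edges, so it leaves a nonempty set $H\subseteq L$ of minimum induced degree at least $d$, with $|H|\le k$.

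Since $1\le\rho<d<|H|<n$, we can define $\theta\in(0,1)$ by
$$|H|=\rho\,n^\theta .$$
Put $\lambda=n^{\theta(1-\theta)}$, and note that $\lambda\le n^{1/4}$. By the choice of $B$ and Lemma 3.3 for the seed $V$, every $v\in L$ satisfies
$$|N(v)|\le\frac{e(V,B)}k\le\frac{\rho n}{|H|}=n^{1-\theta}.\tag{3.1}$$

*The potential.* For $0\le i\le t$, let $M_i$ be the least nonnegative number such that
$$|S\cap H|\le M_i\,|S|^\theta\qquad\text{for all }S\in\mathcal F_i.$$
We claim that
$$d\,M_i\le\rho\lambda\,M_{i+1}\qquad\text{for }0\le i<t.\tag{3.2}$$
Fix $S\in\mathcal F_i$, which is a seed contained in $L$, and let $T=N(S)\cap H$. Each vertex of $S\cap H$ has at least $d$ neighbors in $H$, and these lie in $T$. Hence $d\,|S\cap H|\le e(S\cap H,T)$, and it suffices to show that $e(S\cap H,T)\le\rho\lambda M_{i+1}|S|^\theta$.

Case 1: $|T|\ge|S|$. The set $N(S)\cap L$ belongs to $\mathcal F_{i+1}$, and its intersection with $H$ is $T$. By (3.1), it has at most $n^{1-\theta}|S|$ vertices. Lemma 3.3 now gives
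$$e(S\cap H,T)\le e(S,T)\le\rho|T|\le\rho M_{i+1}\big(n^{1-\theta}|S|\big)^\theta=\rho\lambda M_{i+1}|S|^\theta .$$

Case 2: $|T|<|S|$. The sets $S\cap N(v)$ for $v\in T$ belong to $\mathcal F_{i+1}$. Their sizes sum to $e(S,T)$, which is at most $\rho|S|$ by Lemma 3.3. Using the concavity of $x^\theta$ and then $|T|\le|H|=\rho n^\theta$, we get
$$\begin{aligned}
e(S\cap H,T)=\sum_{v\in T}|S\cap N(v)\cap H|
&\le M_{i+1}\sum_{v\in T}|S\cap N(v)|^\theta\\
&\le M_{i+1}\,|T|^{1-\theta}\big(\rho|S|\big)^\theta\le\rho\lambda M_{i+1}|S|^\theta .
\end{aligned}$$
This proves (3.2).

*Conclusion.* We have $M_0=|H|/|L|^\theta\ge\rho$. Every set $S$ satisfies $|S\cap H|\le|H|^{1-\theta}|S|^\theta$, so $M_t\le|H|^{1-\theta}=\rho^{1-\theta}\lambda\le\rho\lambda$. Applying (3.2) $t$ times gives
$$d^{\,t}\rho\le d^{\,t}M_0\le(\rho\lambda)^tM_t\le(\rho\lambda)^{t+1}.$$
Thus $d\le\rho\lambda^{1+1/t}\le\rho\,n^{1/4+1/(4t)}$. The lemma follows, since $d^*=2d+2\rho<4d$. $\square$

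## 4. Computing the final ratio

*Proof of Theorem 3.1.* Algorithm 3.2 returns a nonempty set of at most $2k$ vertices with average degree at least $\rho/2$. By Lemma 3.4, it satisfies the hypothesis of Theorem 2.1 with $\gamma=8n^{1/4+1/(4t)}$. The resulting ratio for D$k$S is $160\,n^{1/4+1/(4t)}$. Both algorithms are deterministic, and since $|\mathcal F_i|\le(n+1)^i$, the total running time is $n^{O(t)}$.

For $t=4$ the ratio is $160\,n^{5/16}=160\,n^{0.3125}$. This is at most $n^{0.3159}$ once $n$ exceeds an absolute constant. The finitely many smaller instances are solved exactly by exhaustive search. $\square$

*Remark* 4.1. Taking $t=\lceil1/(4\epsilon)\rceil$ for $0<\epsilon<1$ gives the ratio $O(n^{1/4+\epsilon})$ in time $n^{O(1/\epsilon)}$. Taking $t=\lceil\log_2n\rceil$ gives the ratio $O(n^{1/4})$ in time $n^{O(\log n)}$. These are the two main guarantees of [1].
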